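\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{What Should the Finalists Hear?\\[0.3em]
\large Equilibria with Vanishing Rents in First-Price Two-Stage Auctions with a Pure Common Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a first-price auction with a Best and Final Offer (BAFO) stage, the two highest of $n$ bidders may raise their bids, and the seller decides only what to tell them beforehand.
We study this decision when the good has a pure common value in $[1,2]$, bids are continuous, and the signals are finite with full support but otherwise arbitrary.
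One public rule serves all such environments: name the finalists, and publish the eliminated bids if they are all low.
Under this rule there is always a perfect Bayesian equilibrium whose expected revenue is within $(1+\sqrt{\ln n})/\sqrt n$ of the expected value, and within $4/\sqrt n$ if the signals are independent.
In the worst case, no mechanism with voluntary participation comes closer than $1/(4\sqrt n)$.
A seller who reveals nothing can fall short by more than $1/16$ in every equilibrium, however many bidders there are.
The equilibrium we construct is asymmetric and need not be unique; no disclosure rule makes the shortfall vanish in all Nash equilibria of all environments.
\end{abstract}

\bigskip
\noindent \emph{JEL} classification: D44, D82.

\newpage

\section{Introduction}

This paper asks how much a seller can gain from the information she releases between the two stages of a first-price auction.
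In the format we study, all bidders submit binding sealed bids.
The two highest are invited to make a Best and Final Offer (BAFO), and the higher final offer wins and is paid.
The seller takes these rules as given.
She cannot set a reserve price, charge fees, or choose the finalists.
Her only instrument is a message based on the first-stage bids.

\cite{ATV} posed this design problem for private values and a finite set of bids.
Under a full-support condition, they showed that the message is irrelevant when there are many bidders, and that saying less lowers the number of bidders needed for maximal bids to be an equilibrium.
They closed by leaving open what the seller should do when values have a common component.

We take up that question for a pure common value.
In this case a large number of bidders does not by itself drive the price up to the value.
A single informed bidder keeps a fixed share of the surplus against any number of uninformed rivals \citep{EMW}.
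Mechanisms that extract nearly the whole surplus for arbitrary signals do exist \citep{Du,BD}, but they do not simply award the good to the highest bidder at his bid.

Our main result is that, if the seller can select the equilibrium, the message alone achieves nearly the same worst-case rate as the best mechanism.
Let the value lie in $[1,2]$, let bids be continuous, and let the bidders' signals be finite and have full support.
We assume no symmetry, affiliation or monotonicity.
The seller announces who the finalists are.
If all the eliminated bids are below a fixed threshold she publishes them, and otherwise she withholds them.
In every environment, this rule admits a perfect Bayesian equilibrium in which the bidders' total expected payoff, their \emph{rent}, is at most
\[
\frac{1+\sqrt{\ln n}}{\sqrt n}.
\]
With independent signals, a rent of at most $4/\sqrt n$ can be achieved.
Conversely, there are independent signals for which every mechanism with voluntary participation misses the full surplus by at least $1/(4\sqrt n)$.
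Thus, in the worst case, freedom to redesign the entire auction reduces the seller's loss by a factor of order at most $\sqrt{\ln n}$, and by at most a constant factor when signals are independent.
Without information between the stages, the worst-case rent exceeds $1/16$ for every $n$.

The equilibrium divides the bidders into roles.
Two of them qualify, with bids too low to constrain their final offers.
Some of the others use their losing bids to report their signals.
Three facts make this work.

First, the losers can be kept out.
For any joint distribution of signals, there is a belief about a bidder who jumps into the BAFO stage under which \emph{none} of his types makes a profit against a rival who best responds.
No ``most optimistic'' type need exist, so we obtain this belief from an auxiliary game.
Once a bidder cannot profit from qualifying, reporting his signal costs him nothing.

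Second, two finalists earn little when their signals add little to what is public.

Third, there are always two bidders and a set of reporters for which this is the case.
If signals are revealed two at a time, the successive revisions of the expected value are orthogonal, so one of them is small.
The right set of reporters may be neither empty nor the set of all losers.

The result concerns the existence of a good equilibrium.
The rule is anonymous and does not depend on the environment, but the roles do.
The eliminated bidders are indifferent among their reports.
Unlike \cite{ATV}, we allow asymmetric equilibria, and we do not exclude weakly dominated bids, which already appear in Bertrand competition with continuous prices.
Some selection among equilibria is unavoidable: there is an environment in which every disclosure rule has a Nash equilibrium with rent $1/4$.

After a review of related work, Section~\ref{sec:model} presents the model.
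Section~\ref{sec:two} proves four lemmas on auctions with two bidders, and Section~\ref{sec:examples} gives examples.
The main theorems are in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:indep} proves the sharper bound for independent signals.

\subsection{Motivation and Related Literature}

The classical convergence results for common-value auctions \citep{Wilson,Milgrom,BJ} restrict the way in which information is spread among the bidders.
\cite{BBM17} computed the lowest revenue of the first-price auction over all signal distributions and showed that it does not approach the full surplus.
\cite{Du} constructed a mechanism whose guarantee does.
\cite{BD} found the optimal guarantee, which converges at the rate $1/\sqrt n$.
Their guarantees hold in every equilibrium, and in this respect they are stronger than ours.
Our contribution is to reach the same exponent without changing the allocation or payment rule of a format in common use.
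We know of no earlier result of this kind for arbitrary signals.
Our lower bound is a finite version of the construction of \cite{BD}, and our bound on the finalists' rent uses the upward deviations of \cite{BBM17}.
We prove both in full.

Each part of the equilibrium has a precedent.
\cite{PWZ} publish the eliminated bids before a second-price final stage and match the English auction under affiliation.
\cite{Dworczak} shows that information about losers can be disclosed without upsetting incentives in a broad class of problems.
\cite{BG} use a qualifying stage to draw information from an insider.
\cite{BK} and \cite{BBM20} show that, with common values, limiting competition can raise revenue.
In \cite{Avery}, a jump bid affects which continuation equilibrium is played.
Our deterrence lemma extends the zero-profit property of an uninformed bidder \citep{EMW} to a privately informed entrant, through the choice of beliefs.
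In contrast to information design by a designer who observes the types, as in \cite{KMY}, our seller knows only what the first-stage bids tell her.

Finally, \cite{MP} relate rents to the informational size of an agent, and \cite{AS} show that few agents with independent signals can be influential.
We do not assume that anyone is informationally small given the signals of all the others.
We choose what to condition on, by a pigeonhole argument similar to one used by \cite{Montanari} to reduce correlations.

\section{The Model}\label{sec:model}

The set of bidders is $N=\{1,\ldots,n\}$, with $n\ge3$.
Bidder $l$ privately observes a signal, or type, $t_l\in T_l$.
The profile $t=(t_1,\ldots,t_n)$ has distribution $P$, and $v(t)$ is the expected value of the good given all the signals.
We call $((T_l)_{l\in N},P,v)$ an \emph{environment}, and maintain the following assumption.

\begin{assumption}\label{ass}
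The sets $T_l$ are finite, $P(t)>0$ for every $t\in\prod_l T_l$, and the good has the same value $v(t)\in[1,2]$ to every bidder.
\end{assumption}

In the first stage each bidder submits a bid in $[0,\infty)$.
As in \cite{ATV}, some bids are therefore below the lowest value.
Ties are broken by a uniformly random ordering of the bidders.
The two highest bidders are the \emph{finalists}, and the others are \emph{eliminated}.
Each finalist receives a message and then submits a bid at least as high as his first.
The higher of these bids wins, and a tie is broken by a fair coin.
The winner receives $v(t)$ minus his final bid, and everyone else receives zero.
The \emph{rent} of a strategy profile is the bidders' total expected payoff.
It equals $\E v$ minus the expected revenue.

An \emph{information structure} is a possibly random map from the first-stage bids and the tie-breaking order to the finalists' messages.
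The seller commits to it in advance.
Following the characterization in \citet[Lemma~1]{ATV}, we call it \emph{non-informative} if the distribution of each finalist's message depends only on his own bid.
Our positive results use the following structure.

\begin{definition}
Under $\Theta^*$ the seller makes a public announcement.
She names the two finalists.
If every eliminated bid is below $1/2$, she also publishes each eliminated bidder's bid.
Otherwise she publishes no bids.
\end{definition}

Nash equilibrium alone would allow incredible threats after unexpected announcements, so our positive results use a stronger concept.

\begin{definition}\label{def:pbe}
Under $\Theta^*$, a Nash equilibrium with pure first-stage bids is \emph{perfect Bayesian} if every announcement $h$ can be assigned a belief
\[
P_h(t)\ \propto\ P(t)\prod_{l\in N}w_l^h(t_l),\qquad w_l^h\ge0,\quad w_l^h\not\equiv0,
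\]
and a first-stage bid for each positive-weight type of each finalist, such that:
\begin{enumerate}
\item[(a)] if $h$ has positive probability, these agree with Bayes' rule;
\item[(b)] a type of a finalist that can hear $h$ after making its prescribed bid has positive weight and is assigned that bid;
\item[(c)] every positive-weight type of each finalist, after its assigned bid, plays a best reply under $P_h$.
\end{enumerate}
\end{definition}

The product form says that a bidder's action is direct evidence only about his own signal.
The definition imposes no optimality on a bidder after a deviation of his own to which his rival assigns probability zero.
With continuous bids a best reply need not exist there.
The Nash condition still rules out a gain from every such deviation, whatever is played after it.

For $S\subseteq N$, write $t_S=(t_l)_{l\in S}$.
For distinct $i,j\notin S$, we measure what $i$ and $j$ add to the information of $S$ by
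\begin{equation}\label{eq:d}
d(i,j,S)=\Big(\E\big[(\E[v\mid t_S,t_i,t_j]-\E[v\mid t_S])^2\big]\Big)^{1/2}.
\end{equation}

\section{Common-Value Auctions With Two Bidders}\label{sec:two}

We begin with the BAFO stage in isolation.
A \emph{duel} is a first-price auction between two bidders, $1$ and $2$, with finitely many types.
The pair of types $(\tau_1,\tau_2)$ has distribution $p$, and the common value is $V(\tau_1,\tau_2)\in[1,2]$.
Let $\chi(b,b')$ equal $1$, $\frac12$ or $0$ according as $b>b'$, $b=b'$ or $b<b'$.

By an equilibrium of a duel we mean a Bayes--Nash equilibrium, possibly mixed, with bids in $[1,2]$.
Deviations outside this interval can be ignored, since they earn at most zero while the bid $1$ earns at least zero.
We denote the bids by $b_1,b_2$ and the price by $W=\max\{b_1,b_2\}$.
A number is a \emph{non-atom} if neither bidder bids it with positive probability.

We also need an auxiliary game, the \emph{free-type duel}.
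Here bidder $1$ chooses a pair $(\tau_1,b_1)$, and bidder $2$ simultaneously chooses a bid $b_2=b_2(\tau_2)$ for each of his types.
The payoff of bidder $k$ is
\[
\sum_{\tau_2}p(\tau_1,\tau_2)\,\big(V(\tau_1,\tau_2)-b_k\big)\,\chi(b_k,b_{3-k}).
\]
Both games are discontinuous, but in both the sum of the payoffs is continuous.
Existence then follows by a standard type of argument \citep[see][]{Reny}.

\begin{lemma}\label{lem:exist}
Every duel and every free-type duel has a mixed equilibrium with bids in $[1,2]$.
\end{lemma}

\begin{proof}
Restrict bids to $\{1,1+\frac1m,\ldots,2\}$, and take a mixed equilibrium of the resulting finite game, with payoffs $u_1^m,u_2^m$.
Regard a strategy as a list of bid distributions, one for each type, or, for bidder $1$ in the free-type duel, as a distribution of $(\tau_1,b_1)$.
Along a subsequence the strategies converge weakly.
Let $u_1,u_2$ be the payoffs at the limit.
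The sum of the payoffs is an integral of $V-\max\{b_1,b_2\}$, which is continuous in the bids.
Hence $u_1^m+u_2^m\to u_1+u_2$.

Let $\bar u_k\ge u_k$ be the supremum of bidder $k$'s payoff against the rival's limit strategy.
Consider the payoff of one type as a function of its bid.
At a bid in $(1,2)$ it is the average of its two one-sided limits.
At the bid $1$ it is at most the right limit, because $V\ge1$.
At the bid $2$ it is at most the left limit, because $V\le2$.
Thus $\bar u_k$ is approached by pure strategies that avoid the atoms of the rival's limit strategy.

Round such a pure strategy to the $m$th grid.
Its payoff against the rival's $m$th strategy converges to the payoff of the unrounded strategy against the limit.
Therefore $\liminf_m u_k^m\ge\bar u_k$.
Summing over $k$ gives $u_1+u_2\ge\bar u_1+\bar u_2$, so $u_k=\bar u_k$ for both bidders.
\end{proof}

The next lemma records the consequence of the uniform upward deviation of \cite{BBM17}.

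\begin{lemma}\label{lem:up}
In every equilibrium of a duel, for $k=1,2$ and every non-atom $z$,
\[
\E\big[(V-W)\one\{k\text{ wins},\ W<z\}\big]\le\E\big[(z-W)^+\big].
\]
\end{lemma}

\begin{proof}
Let the rival $k'$ of bidder $k$ replace each of his bids below $z$ by $z$.
Since this is unprofitable,
\[
\E\big[(V-z)\one\{W<z\}\big]\le\E\big[(V-W)\one\{k'\text{ wins},\ W<z\}\big].
\]
Subtract both sides from $\E[(V-W)\one\{W<z\}]$.
\end{proof}

We can now show that an entrant can be held to zero, whatever he knows.
For a probability vector $\lambda$ on the types of bidder $1$, let $p_\lambda(\tau_1,\tau_2)\propto\lambda(\tau_1)p(\tau_1,\tau_2)$.
This is the posterior when each type $\tau_1$ is thought to enter with probability proportional to $\lambda(\tau_1)$.

\begin{lemma}\label{lem:deter}
Suppose that $p$ has full support.
There are a probability vector $\lambda$ and an equilibrium of the duel $(p_\lambda,V)$ with the following property.
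Against the equilibrium strategy of bidder $2$, no type $\tau_1$, holding the belief $p(\cdot\mid\tau_1)$, has a bid with positive expected payoff.
This includes the types with $\lambda(\tau_1)=0$.
\end{lemma}

\begin{proof}
Take an equilibrium of the free-type duel.
Let $\nu$ be the distribution of $(\tau_1,b_1)$, let $\lambda$ be its marginal on types, and let $u$ be the payoff of bidder $1$.
Every pair $(\tau_1,b_1)$ earns at most $u$, and $\nu$-almost every pair earns exactly $u$.
It suffices to identify the required equilibrium and to show that $u\le0$.

Put $c=\sum_{\tau_1,\tau_2}\lambda(\tau_1)p(\tau_1,\tau_2)>0$.
Let each type with $\lambda(\tau_1)>0$ bid according to $\nu(\cdot\mid\tau_1)$.
These are best replies in the duel $(p_\lambda,V)$.
Bidder $2$'s payoff in that duel is his payoff in the free-type duel divided by $c$, so he also plays a best reply.
We thus have an equilibrium of $(p_\lambda,V)$.

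Let $\underline b$ be the lowest point in the support of $b_1$, and let $z>\underline b$ be a non-atom.
Apply Lemma~\ref{lem:up} to this equilibrium with $k=1$.
Its left-hand side is what bidder $1$ earns from his bids below $z$, namely $u\,\nu(b_1<z)/c$.
Since $W\ge b_1\ge\underline b$ and $\sum_{\tau_2}p(\tau_1,\tau_2)\le1$, its right-hand side is at most $(z-\underline b)\,\nu(b_1<z)/c$.
As $\nu(b_1<z)>0$, we get $u\le z-\underline b$.
Letting $z\downarrow\underline b$ gives $u\le0$.
\end{proof}

The last lemma bounds the rent of a duel by the dispersion of the value.
Inequality~\eqref{eq:bbm} in its proof is the two-bidder revenue bound of \cite{BBM17}.

\begin{lemma}\label{lem:rent}
Let $s$ be the standard deviation of $V$.
In every equilibrium of a duel, and for every $\eta\in(0,1)$,
\[
\E[V-W]\le s\sqrt{\ln(1/\eta)}+\sqrt\eta .
\]
\end{lemma}

\begin{proof}
Put $X=V-\E V$ and $Y=W-\E V$.
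Summing Lemma~\ref{lem:up} over $k$ gives
\[
\E\big[(X-Y)\one\{Y<y\}\big]\le2\,\E\big[(y-Y)^+\big]
\]
for all but countably many $y$.
By taking one-sided limits, this holds for every $y$, and also with $\{Y\le y\}$ in place of $\{Y<y\}$.

Let $y(\cdot)$ be the quantile function of $Y$.
Let $U$ be the rank of $Y$, with atoms split by an independent randomization.
Then $U$ is uniform on $(0,1)$ and $Y=y(U)$ almost surely.
Define
\[
A(q)=\E\big[X\one\{U<q\}\big],\qquad H(q)=\int_0^q y(r)\,dr .
\]
Given the types and bids, the probability that $U<q$ is a convex combination of $\one\{Y<y(q)\}$ and $\one\{Y\le y(q)\}$, with coefficients that depend only on $q$.
Moreover, $\E[(y(q)-Y)^+]=q\,y(q)-H(q)$.
Hence $A(q)-H(q)\le2\big(q\,y(q)-H(q)\big)$, and for almost every $q$,
\[
\frac{d}{dq}\,\frac{H(q)}{\sqrt q}=\frac{2q\,y(q)-H(q)}{2q^{3/2}}\ge\frac{A(q)}{2q^{3/2}} .
\]
Both $|H(q)|$ and $|A(q)|$ are at most $q$, and $H(1)=-\E[V-W]$.
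Integrating, and then using Fubini's theorem and $\E X=0$, we obtain
\begin{equation}\label{eq:bbm}
\E[V-W]\le-\int_0^1\frac{A(q)}{2q^{3/2}}\,dq=-\E\big[XU^{-1/2}\big].
\end{equation}

Let $g=\min\{U^{-1/2},\eta^{-1/2}\}$.
Then $g\ge1$ and $\E g^2=1+\ln(1/\eta)$, so $\Var g\le\ln(1/\eta)$.
Also $U^{-1/2}-g$ is nonnegative and has mean $\sqrt\eta$.
By the Cauchy--Schwarz inequality, every bounded random variable $\xi$ with mean zero satisfies
\begin{equation}\label{eq:trunc}
\big|\E[\xi U^{-1/2}]\big|\le\sqrt{\Var\xi}\,\sqrt{\ln(1/\eta)}+\sqrt\eta\,\sup|\xi| .
\end{equation}
Take $\xi=X$, and note that $|X|\le1$.
\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that competition cannot replace information, and that equilibrium selection cannot be avoided.
The other two have symmetric bidders and illustrate the choice of roles.

\subsection{One Informed Bidder}\label{sec:expert}

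The value is $1$ or $2$ with equal probabilities.
Bidder $1$, the expert, knows it.
Every other bidder has a single type.

\begin{claim}\label{clm:silence}
In this environment, for every $n$ and every non-informative information structure, every Nash equilibrium has rent greater than $1/16$.
\end{claim}

\begin{proof}
The highest-ranked uninformed bidder is always a finalist.
Let $Z$ be his final bid.
Since the information structure is non-informative, the distribution of $Z$ depends neither on $v$ nor on the expert's behavior.
Every type can secure a nonnegative payoff by bidding zero twice, so the expected price is at most $3/2$.
The price is at least $Z$, and hence $\E Z\le3/2$.

Let $u$ be the expert's equilibrium payoff when $v=2$.
If he bids $x<2$ in both stages, he qualifies and wins whenever $Z<x$.
Thus $\Pr(Z<x)\le u/(2-x)$.
If $u\le1/8$, then
\[
\E Z\ge\int_0^{15/8}\Big(1-\frac1{8(2-x)}\Big)dx=\frac{15-\ln16}{8}>\frac32,
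\]
a contradiction.
The rent is therefore at least $u/2>1/16$.
\end{proof}

Under $\Theta^*$ the rent can be zero.
Bidders $2$ and $3$ qualify with bids of $0.9$ and $0.7$.
The expert bids $0.1$ if $v=1$ and $0.2$ if $v=2$, and the remaining bidders also bid below $1/2$.
The finalists read the expert's bid, and both offer the value.
If the expert qualifies instead, his rival concludes that $v=2$ and bids $2$.
This good outcome cannot be made the only one.

\begin{claim}\label{clm:multiple}
In this environment, for every $n$ and every information structure, some Nash equilibrium has rent $1/4$.
\end{claim}

\begin{proof}
In the first stage, let both types of the expert bid $0.9$, let bidder $2$ bid $0.7$, and let the others bid zero.
No message then carries information about $v$.
Bidders $1$ and $2$ ignore their messages and play the equilibrium of \cite{EMW}.
Bidder $2$ draws his final bid from the distribution function $1/(2(2-b))$ on $[1,3/2]$.
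The expert bids $1$ if $v=1$, and draws from $(b-1)/(2-b)$ on $[1,3/2]$ if $v=2$.

An uninformed bidder who qualifies faces the expert.
A bid $b\in[1,3/2]$ earns him $\frac12(1-b)+\frac12(b-1)=0$, and no other bid earns more.
Whenever the expert qualifies, he faces bidder $2$.
His best payoff is $0$ if $v=1$ and $1/2$ if $v=2$, and his strategy attains it.
\end{proof}

\subsection{Symmetric Bidders}

Suppose that the signals are independent bits, each equal to $1$ with probability $1/n$, and that $v=1+\max_l t_l$.
Put $\gamma=(1-1/n)^{n-1}>1/e$.
Let $m\ge2$ fixed bidders compete in a first-price auction, knowing only their own signals.
There is an equilibrium in which type $0$ bids $2-(1-1/n)^{n-m}$ and type $1$ mixes above this bid, so that each bidder's bid distribution $G$ satisfies $(2-b)G(b)^{m-1}=\gamma$.
Indeed, every bid in the mixing range earns $\gamma$ for type $1$ and zero for type $0$.
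The rent is $m\gamma/n$.
The ordinary first-price auction has $m=n$ and leaves more than $1/e$ to the bidders.
The construction in the next section implements $m=2$, with rent $2\gamma/n$.
Here it is enough to deter entry, and no reports are needed.

With correlated signals, the number of reports matters.
Let the good be worth $1+(\alpha+\beta)/2$, where $\alpha$ and $\beta$ are independent fair bits, and let $v$ be its expected worth given all signals.
A \emph{noisy copy} of a bit equals that bit with probability $2/3$, with independent errors.
Each bidder sees a noisy copy of $\alpha$.
In addition, for each $k\in N$, a noisy copy of $\beta$ is split into $n-1$ bits, which are uniformly random subject to their parity being that copy.
Each bidder other than $k$ sees one of these bits.

If nobody reports, $d(i,j,\emptyset)$ is bounded away from zero, because of $\alpha$.
If all $n-2$ losers report, $d(i,j,S)$ is again bounded away from zero: the reports say nothing about $\beta$, but each finalist can use them to decode a private copy of it.
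If $n-4$ losers report, then $\alpha$ is almost known and no copy of $\beta$ can be decoded, even by the two finalists together.
In that case $d(i,j,S)$ is exponentially small in $n$.

\section{The Main Result}\label{sec:main}

We first show that $\Theta^*$ supports every assignment of roles.

\begin{theorem}\label{thm:roles}
Let the environment satisfy Assumption~\ref{ass}, let $i\ne j$, and let $S\subseteq N\setminus\{i,j\}$.
Under $\Theta^*$ there is a perfect Bayesian equilibrium in which $i$ and $j$ are the finalists, the announcement reveals exactly $t_S$, and the rent is at most
\[
d(i,j,S)\sqrt{\ln(1/\eta)}+\sqrt\eta\qquad\text{for every }\eta\in(0,1).
\]
In particular, if $d(i,j,S)=0$, the seller extracts the full surplus.
\end{theorem}

\begin{proof}
Call the bidders other than $i$ and $j$ \emph{outsiders}.

\smallskip
\textbf{Step 1: first-stage bids.}
Bidder $l$ bids $f_l(t_l)$, where $f_i\equiv0.9$ and $f_j\equiv0.7$.
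The outsiders' functions $f_l$ have pairwise disjoint ranges in $(0,1/2)$.
They are one-to-one for $l\in S$ and constant for the other outsiders.

\smallskip
\textbf{Step 2: beliefs.}
For each outsider $l$, consider the duel with $l$ in the role of bidder $1$ and $i$ in the role of bidder $2$.
Its type distribution is the marginal of $P$ on $(t_l,t_i)$, and its value is $\E[v\mid t_l,t_i]$.
Let $\lambda_l$ be the vector given by Lemma~\ref{lem:deter}.

For an announcement $h$, let $\mu(h)$ be the highest published bid, or $1/2$ if the bids are withheld.
Define the weights as follows.
\begin{itemize}
\item If $l$ is eliminated and his bid $b$ is published and lies in the range of $f_l$, let $w_l^h(t_l)=\one\{f_l(t_l)=b\}$.
For every other eliminated bidder, let $w_l^h\equiv1$.
\item If $l$ is a finalist and $f_l(t_l)\ge\mu(h)$ for some $t_l$, let $w_l^h(t_l)=\chi(f_l(t_l),\mu(h))$.
He is believed to have followed $f_l$.
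\item Any other finalist $l$ is an outsider who must have deviated.
Let $w_l^h=\lambda_l$.
He is believed to have bid $0.8$.
\end{itemize}
By full support, each $P_h$ is well defined.
On the path of play, $P_h=P(\cdot\mid t_S)$.
Conditions (a) and (b) of Definition~\ref{def:pbe} hold.

\smallskip
\textbf{Step 3: final bids.}
An announcement $h$ with finalists $k,k'$ defines a duel.
Its type distribution is the marginal of $P_h$ on $(t_k,t_{k'})$, and its value is the expectation of $v$ under $P_h$ given $(t_k,t_{k'})$.
Only finitely many duels arise.
If the bids are withheld and the finalists are $i$ and an outsider $l$, the duel is the one in Lemma~\ref{lem:deter} with $\lambda=\lambda_l$, and the finalists play the equilibrium given there.
After every other announcement they play any fixed equilibrium of the duel, which exists by Lemma~\ref{lem:exist}.

All these final bids are at least $1$, and all the first-stage bids assigned in Step 2 are below $1$.
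The final bids are therefore feasible, and condition (c) holds.
At the remaining information sets, which a bidder reaches only after his own deviation, let him repeat his first bid.

\smallskip
\textbf{Step 4: an outsider cannot gain.}
Outsider $l$ earns zero in equilibrium, and also after any deviation that leaves him eliminated.
To qualify he must displace $j$.
Whether he does so depends only on his bid and on the tie-breaking, so it tells him nothing about the other signals.
If he qualifies, his rival is $i$.
The eliminated bid $0.7$ exceeds $1/2$, so the bids are withheld.
He thus knows only $t_l$ and faces the strategy of Lemma~\ref{lem:deter}.
No final bid gives him a positive expected payoff.

\smallskip
\textbf{Step 5: $i$ and $j$ cannot gain.}
Suppose that one of them changes his first-stage bid.
The other still outbids all the outsiders and qualifies.
If the deviator also qualifies, the announcement is the same as without the deviation, and so is his rival's strategy.
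Whether he qualifies is determined by his own bid, the published bids and the tie-breaking, so he learns nothing about the signals beyond $t_S$.
Given his type and $t_S$, he therefore earns at most his equilibrium payoff in the duel.
If he is eliminated he earns zero, and his equilibrium payoff in the duel is nonnegative.
Together with Step 4, this shows that the profile is a Nash equilibrium, and hence a perfect Bayesian one.

\smallskip
\textbf{Step 6: the rent.}
Given $t_S$, the finalists play a duel with value $\E[v\mid t_S,t_i,t_j]$.
Let $s(t_S)$ be the conditional standard deviation of this value.
By \eqref{eq:d}, $\E[s(t_S)^2]=d(i,j,S)^2$, so $\E[s(t_S)]\le d(i,j,S)$.
Apply Lemma~\ref{lem:rent} for each $t_S$ and take expectations.
\end{proof}

Step 4 explains why $\Theta^*$ sometimes withholds the bids.
The vector $\lambda_l$ is fitted to one duel.
If reports were published after an entry, each report would define a different duel and might call for a different vector.
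But a bidder's propensity to enter cannot depend on reports that he has not yet seen.

Our main theorem states that a good assignment of roles always exists.

\begin{theorem}\label{thm:main}
For every $n\ge3$ and every environment satisfying Assumption~\ref{ass}, the auction with information structure $\Theta^*$ has a perfect Bayesian equilibrium with expected revenue at least
\[
\E v-\frac{1+\sqrt{\ln n}}{\sqrt n}.
\]
If the signals are independent, it also has one with expected revenue at least $\E v-4/\sqrt n$.
\end{theorem}

\begin{proof}
Let $m=\lfloor n/2\rfloor$, and let $M_k=\E[v\mid t_1,\ldots,t_{2k}]$ for $k=0,\ldots,m$.
This sequence is a martingale, so its increments are orthogonal and
\[
\sum_{k=1}^m\E\big[(M_k-M_{k-1})^2\big]\le\Var v\le\frac14 .
\]
Some term is at most $1/(4m)\le1/n$.
For that $k$, take $i=2k-1$, $j=2k$ and $S=\{1,\ldots,2k-2\}$.
Then $d(i,j,S)\le1/\sqrt n$, and Theorem~\ref{thm:roles} with $\eta=1/n$ gives the first assertion.
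The second is proved in Appendix~\ref{app:indep}.
\end{proof}

We now compare this with a seller who is free to choose any mechanism.
She may keep the good, allocate it at random, and charge or pay the losers.
We require only voluntary participation: every type must have a nonnegative expected payoff in equilibrium.
The following environment is a finite analogue of the one in \cite{BD}.

\begin{theorem}\label{thm:lower}
For every $n\ge3$ there is an environment with independent signals, satisfying Assumption~\ref{ass}, in which every Nash equilibrium of every mechanism with voluntary participation has expected revenue at most $\E v-1/(4\sqrt n)$.
\end{theorem}

\begin{proof}
Let the signals be independent on $\{0,\ldots,n\}$, with $\Pr(t_l\ge k)=2^{-k}$.
Thus $\Pr(t_l>k)=\Pr(t_l=k)=2^{-k-1}$ for $k<n$.
Let $v=2$ if $\sum_l t_l\ge n$, and $v=1$ otherwise.
Denote by $D$ the event $\sum_l t_l=n-1$.

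Fix a mechanism and an equilibrium.
Let $x_l(t)$ be the probability that $l$ receives the good, and let $u_l(k)$ be the expected payoff of his type $k$.
Type $k+1$ can imitate type $k$, so by independence
\[
u_l(k+1)-u_l(k)\ge\E[x_l\one_D\mid t_l=k]\qquad(k<n).
\]
Since $u_l(0)\ge0$, and $t_l<n$ on $D$,
\[
\E[u_l(t_l)]\ge\sum_{k<n}\Pr(t_l>k)\big(u_l(k+1)-u_l(k)\big)\ge\E[x_l\one_D].
\]
Revenue is surplus minus the bidders' payoffs.
As $v-\one_D\ge0$ and $\sum_l x_l\le1$, expected revenue is at most
\[
\E\Big[(v-\one_D)\sum_l x_l\Big]\le\E v-\Pr(D).
\]
The event $D$ consists of $\binom{2n-2}{n-1}$ profiles, each of probability $2^{-(2n-1)}$.
The standard estimate $\binom{2r}{r}\ge4^r/(2\sqrt r)$ gives $\Pr(D)\ge1/(4\sqrt n)$.
\end{proof}

To summarize, let $R_n(\Theta)$ be the supremum, over environments with $n$ bidders satisfying Assumption~\ref{ass}, of the infimum of the rent over Nash equilibria under $\Theta$.
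Participation in the two-stage auction is voluntary, since a bidder can bid zero twice.
Theorems~\ref{thm:main} and~\ref{thm:lower} and Claim~\ref{clm:silence} therefore give the following.

\begin{corollary}
For every $n\ge3$,
\[
\frac1{4\sqrt n}\le\inf_\Theta R_n(\Theta)\le R_n(\Theta^*)\le\frac{1+\sqrt{\ln n}}{\sqrt n},
\]
whereas $R_n(\Theta)\ge1/16$ for every non-informative $\Theta$.
If the supremum is restricted to independent signals, the same statements hold with $4/\sqrt n$ as the upper bound.
\end{corollary}

\section{Concluding Remarks}\label{sec:conclusion}

With private values, discrete bids and enough bidders, \cite{ATV} find that the message between the stages does not matter.
With a pure common value it can determine whether the rent vanishes at all.
A fixed public rule admits, in every environment of our model, an equilibrium whose rent vanishes as $n$ grows.
Its worst-case rate is the best that any mechanism can achieve when signals are independent, and is within a factor of order $\sqrt{\ln n}$ of the best in general.

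Their warning about multiple equilibria remains relevant.
Theorem~\ref{thm:roles} supports poor assignments of roles as well as good ones.
The seller can propose the roles before bidding begins, but by Claim~\ref{clm:multiple} no information structure makes the rent small in all Nash equilibria of all environments.

Three questions remain open.
We do not know whether the logarithm is needed when signals are correlated.
We do not know whether the same rate can be reached by symmetric equilibria in all symmetric environments.
Finally, Lemma~\ref{lem:deter} relies on the value being exactly common.
If every bidder's value is within $\varepsilon$ of $v$, our strategies form a $2\varepsilon$-Nash equilibrium, since no payoff changes by more than $\varepsilon$.
Exact equilibria with a private component would require a different construction.

\appendix
\numberwithin{equation}{section}

\section{Independent Signals}\label{app:indep}

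We prove the second assertion of Theorem~\ref{thm:main}.
The logarithm in Lemma~\ref{lem:rent} arises because $U^{-1/2}$ is not square integrable.
With independent types we can avoid it, because a low price then requires two independent and equally unlikely low bids.
\cite{EMW} observed that the two bid distributions coincide when only one bidder is informed.
We need this property for arbitrary mixed equilibria with two informed bidders.

\begin{lemma}\label{lem:equal}
Consider an equilibrium of a duel with independent types.
Let $G_k$ be the distribution function of $b_k$, and let $\underline w$ be the lowest point in the support of $W$.
Then $G_1=G_2$ on $[\underline w,\infty)$.
\end{lemma}

\begin{proof}
Both functions are positive on $(\underline w,\infty)$.
Take non-atoms $a,c$ with $\underline w<a<c$, let $I=(a,c)$, and put
\[
K=\E\big[(V-W)\one\{b_1\in I,\ b_2\in I,\ 2\text{ wins}\}\big].
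\]
If bidder $1$ raises his bids in $I$ to $c$, his payoff changes by $K-\E[(c-W)\one\{b_1\in I,\,b_2<c\}]$.
If bidder $2$ lowers his bids in $I$ to $a$, his payoff changes by $\E[(b_2-a)\one\{b_2\in I,\,b_1<a\}]-K$.
Neither change is positive.
Add them, and use $W\ge b_1$ and the independence of the bids, to obtain
\begin{equation}\label{eq:window}
\frac1{G_2(c)}\int_I(b-a)\,dG_2(b)\le\frac1{G_1(a)}\int_I(c-b)\,dG_1(b).
\end{equation}

For $z>\underline w$, take $a<z$ and let $c\downarrow z$.
After division by $z-a$, inequality \eqref{eq:window} gives
\[
\Pr(b_2=z)\le\Pr(a<b_1<z)/G_1(a).
\]
Letting $a\uparrow z$ shows that $G_2$ has no atom above $\underline w$.
By symmetry, neither does $G_1$.

Now let $\varphi\ge0$ be continuous, with compact support in $(\underline w,\infty)$.
Set $c=a+\delta$ in \eqref{eq:window}, multiply by $2\varphi(a)/\delta^2$, and integrate over $a$.
Exchange the order of integration and let $\delta\downarrow0$.
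By dominated convergence,
\[
\int\frac{\varphi}{G_2}\,dG_2\le\int\frac{\varphi}{G_1}\,dG_1 .
\]
The reverse inequality follows by symmetry.
Hence $\ln G_1-\ln G_2$ is constant on $(\underline w,\infty)$.
The constant is zero, since both functions equal $1$ above $2$.
Equality at $\underline w$ follows from right-continuity.
\end{proof}

\begin{proof}[Proof of the second assertion of Theorem~\ref{thm:main}]
Define
\[
X_l=\E[v\mid t_l]-\E v,\qquad X_{ij}=\E[v\mid t_i,t_j]-\E v-X_i-X_j,
\]
and let $s_l$ and $s_{ij}$ be their standard deviations.
These variables have mean zero, and $|X_{ij}|\le2$.
By independence, they are the projections of $v-\E v$ on mutually orthogonal subspaces, so
\begin{equation}\label{eq:bessel}
\sum_l s_l^2+\sum_{i<j}s_{ij}^2\le\Var v\le\frac14 .
\end{equation}

Fix $i\ne j$ and take the equilibrium of Theorem~\ref{thm:roles} with $S=\emptyset$.
The finalists play a duel with independent types.
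In the notation of Lemma~\ref{lem:rent}, $X=X_i+X_j+X_{ij}$.
Let $G$ be the common distribution function on $[\underline w,\infty)$ given by Lemma~\ref{lem:equal}.
For $z\ge\underline w$, independence and the Cauchy--Schwarz inequality give
\[
\big|\E[X_i\one\{W\le z\}]\big|=\big|\E[X_i\one\{b_i\le z\}]\big|\,G(z)\le s_i\,G(z)^{3/2}=s_i\Pr(W\le z)^{3/4}.
\]
The inequality between the first and last terms is trivial for $z<\underline w$.
By taking limits it also holds for the events $\{W<z\}$.
As in the proof of Lemma~\ref{lem:rent}, the event $\{U<q\}$ is a mixture of two such events.
Since $q\mapsto q^{3/4}$ is concave, we get $|\E[X_i\one\{U<q\}]|\le s_i\,q^{3/4}$ for every $q$.
Consequently,
\[
\big|\E[X_iU^{-1/2}]\big|\le\int_0^1\frac{s_i\,q^{3/4}}{2q^{3/2}}\,dq=2s_i,
\]
and similarly for $j$.
Apply \eqref{eq:trunc} to $X_{ij}$ with $\eta=n^{-2}$.
By \eqref{eq:bbm}, the rent is at most
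\[
2(s_i+s_j)+s_{ij}\sqrt{2\ln n}+\frac2n .
\]

By \eqref{eq:bessel}, the average of $s_l$ over bidders is at most $1/(2\sqrt n)$, and the average of $s_{ij}$ over pairs is at most $1/\sqrt{2n(n-1)}$.
Some pair therefore yields a rent of at most
\[
\frac1{\sqrt n}\left(2+\sqrt{\frac{\ln n}{n-1}}+\frac2{\sqrt n}\right).
\]
The expression in parentheses decreases in $n$ and is less than $4$ at $n=3$.
\end{proof}

\end{document}
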